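# A Short Proof of the ACEDIA Correctness Theorem, with a Corrected Specification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm ACEDIA of Ribeiro et al. learns a logic program with interval-valued rules from transitions between real-valued states. Its main theorem says that it terminates and returns the optimal program. We give a short proof based on one invariant: the current program is an antichain that dominates exactly the rules agreeing with the transitions read so far. The statement needs a correction, because under the printed definition of optimality it is false, already for one variable and three transitions. We amend two clauses of that definition and show that neither amendment suffices alone. We then prove the theorem for every finite set of transitions, deterministic or not, with the algorithm unchanged. Under the printed definition, we prove that the output equals any optimal program that does not contradict the data. For deterministic data, this covers every optimal program.

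**Keywords:** continuum logic programs, learning from interpretation transition, antichains, Inductive Logic Programming

## 1 Introduction

A model learned from observations is easier to trust when one can say exactly which rules it contains. Learning from interpretation transition (LFIT) [5] provides guarantees of this kind for logic programs inferred from pairs of consecutive states. Ribeiro et al. [11] extended LFIT to real-valued variables with the algorithm ACEDIA. Their main theorem [11, Th. 3] states that ACEDIA terminates and returns the unique *optimal* program for its input.

Their proof, the only one we know, carries five conditions through every revision of the program. It uses a theorem on the states matched by revised rules and a case analysis for consistency. Separate propositions deal with uniqueness, initialization and pruning.

In this paper, we follow the set of rules that the program *dominates*. Revising by a transition removes from this set exactly the rules that the transition contradicts (Lemma 1), and pruning does not change the set. The five conditions amount to one equation about it (Lemma 2), so they are checked once, outside the induction. These two lemmas and a loop invariant are the whole proof.

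The theorem cannot be proved word for word: with the printed definition, the optimal program may not exist (Proposition 1). Theorem 1 therefore uses a definition with two amended clauses, and it holds for all finite inputs. Theorem 2 returns to the printed definition and proves the original equation in every case where it can hold. The complexity bound [11, Th. 4] is a separate statement and is not treated here.

The method has classical sources. Representing a set of hypotheses by its maximal elements is the idea of candidate elimination [7], whose order theory is developed in [4]. Imposing one constraint at a time and deleting absorbed terms is Berge multiplication [1,2]. Maximal empty boxes, which correspond to the learned rules with empty heads, are studied in [3,6]. Within LFIT, the later algorithm GULA [9,10] handles discrete variables, and its specification requires all learned rules to be correct on the data (see also [8]). One of our amendments is the analogous requirement. The interval-splitting step of Lemma 1 appears at the end of the proof of [11, Th. 2]. Our contribution is the reduction of the whole ACEDIA theorem to that lemma, together with the correction. No result of these works is used in our proofs.

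Section 2 presents the rules, their revision and the two lemmas. Section 3 gives the main theorem and examines the printed statement. Complete proofs are in the appendices, and the main theorem needs only Appendices A and B.1.

## 2 Continuum Logic and Program Revision

Sect. 2.1 recalls the objects of [11] and fixes our notation. Sect. 2.2 describes revision and suitability in terms of dominated rules.

### 2.1 Rules and Programs

Let $\mathcal V=\{v_1,\dots,v_n\}$ be a set of variables. An *interval* is a convex subset of $\mathbb R$, possibly empty. A *rule* has the form
$$R \;=\; v^{H}\leftarrow v_1^{I_1}\wedge\dots\wedge v_n^{I_n},$$
where $v\in\mathcal V$ is the *head variable*, $H=H(R)$ is the *head interval*, and the $I_i=I_i(R)$ are the *body intervals*. A *program* is a set of rules. A *state* is a map $s:\mathcal V\to\mathbb R$, and a *transition* is a pair $(s,s')$ of states.

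**Definition 1 (Domination).** *A rule $R$ dominates a rule $Q$, written $Q\le R$, if they have the same head variable, $H(R)\subseteq H(Q)$, and $I_i(Q)\subseteq I_i(R)$ for all $i$. For a program $P$, let*
$${\downarrow}P=\{Q\mid Q\le R\text{ for some }R\in P\}.$$

Domination is a partial order, since inclusion is one. A program is an *antichain* if none of its rules dominates another. As in any partial order, an antichain $P$ is the set of maximal elements of ${\downarrow}P$. It is therefore determined by ${\downarrow}P$.

**Definition 2 (Rules and transitions).** *Let $R$ have head variable $v$. It matches a state $s$ if $s(v_i)\in I_i(R)$ for all $i$. If it matches $s$, it realizes $(s,s')$ when $s'(v)\in H(R)$, and it conflicts with $(s,s')$ otherwise. It agrees with every transition with which it does not conflict. We write $A(T)$ for the set of rules that agree with all transitions of a set $T$.*

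Thus $R$ agrees with $t=(s,s')$ exactly when
$$s'(v)\in H(R)\qquad\text{or}\qquad s(v_i)\notin I_i(R)\ \text{ for some } i. \tag{1}$$
Both alternatives survive enlarging the head interval and shrinking the body intervals. Hence
$$\text{if } Q\le R \text{ and } R \text{ agrees with } t,\text{ then } Q \text{ agrees with } t. \tag{2}$$

**Definition 3 (Clash).** *Two rules clash if they have the same head variable, they match a common state, and neither head interval contains the other.*

In [11] this is called a conflict between rules.

### 2.2 Revision Operations

The next definition combines Defs. 10–12 of [11].

**Definition 4 (Least revision).** *Let $R$ have head variable $v$ and let $t=(s,s')$. If $R$ agrees with $t$, then $P_{\rm rev}(R,t)=\{R\}$. Otherwise, $P_{\rm rev}(R,t)$ consists of the rules obtained from $R$ by one of the following changes:*

- *generalization: replace $H(R)$ by the smallest interval containing $H(R)$ and $s'(v)$;*
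- *specialization: for one index $i$, replace $I_i(R)$ by $\{x\in I_i(R)\mid x<s(v_i)\}$ or by $\{x\in I_i(R)\mid x>s(v_i)\}$.*

*For a program $P$, let $P_{\rm rev}(P,t)=\bigcup_{R\in P}P_{\rm rev}(R,t)$.*

*Example 1.* With a single variable $v$, the least revision of $v^{\{1\}}\leftarrow v^{]0,\infty[}$ by $(2,2)$ consists of $v^{[1,2]}\leftarrow v^{]0,\infty[}$, $\;v^{\{1\}}\leftarrow v^{]0,2[}$ and $v^{\{1\}}\leftarrow v^{]2,\infty[}$.

**Lemma 1 (Revision).** *For every program $P$ and transition $t$,*
$${\downarrow}P_{\rm rev}(P,t)={\downarrow}P\cap A(\{t\}).$$

*Proof sketch.* The two kinds of change correspond to the two alternatives in (1). See Appendix A. □

We now state what the learned program must satisfy.

**Definition 5 (Suitable and optimal program).** *A program $P$ is suitable for $T$ if the following conditions hold.*

- **(S1)** *Consistency: if $R,R'\in P$ clash, then $P$ contains a rule $R''$ with the same head variable such that $I_i(R)\cap I_i(R')\subseteq I_i(R'')$ for all $i$, and $H(R'')\subseteq H(R)\cap H(R')$.*
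- **(S2)** *Completeness: for every state $s$ and variable $v$, some rule of $P$ with head variable $v$ matches $s$.*
- **(S3)** *Realization: for every $t\in T$ and variable $v$, some rule of $P$ with head variable $v$ realizes $t$.*
- **(S4)** *No rule of $P$ conflicts with a transition of $T$.*
- **(S5)** *Every rule of $A(T)$ is dominated by a rule of $P$.*

*A suitable program is optimal if none of its rules is strictly dominated by a rule of a program suitable for $T$.*

This differs from [11, Defs. 8 and 13] in two places. The printed clauses are:

- **(S1°)** Condition (S1), with $H(R'')=\emptyset$ required even when the two head intervals overlap.
- **(S4°)** Condition (S4), required only of rules with empty head interval. Such a rule conflicts with $(s,s')$ exactly when it matches $s$.

Sect. 3.2 shows that the theorem fails if either printed clause is kept.

**Lemma 2 (Suitability).** *A program $P$ is suitable for $T$ if and only if ${\downarrow}P=A(T)$.*

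*Proof sketch.* The equation restates (S4) and (S5). The other conditions follow by applying (S5) to two particular rules. See Appendix A. □

The two lemmas give at once the revision theorem [11, Th. 2] for Definition 5, without assuming that $P$ is optimal: if $P$ is suitable for $T$, then $P_{\rm rev}(P,t)$ is suitable for $T\cup\{t\}$.

## 3 ACEDIA

We first state the correctness theorem for Definition 5, then compare it with the printed statement.

### 3.1 Algorithm

The following is Algorithm 1 of [11] in our notation. Each loop may run in any order.

> **ACEDIA**$(T)$
>
> 1. $P:=\{\,v^{\emptyset}\leftarrow v_1^{\mathbb R}\wedge\dots\wedge v_n^{\mathbb R}\mid v\in\mathcal V\,\}$
> 2. **for each** $t\in T$:
> 3. &emsp; $C:=\{R\in P\mid R\text{ conflicts with }t\}$; $\;P:=P\setminus C$
> 4. &emsp; **for each** $R\in C$ and **each** $R'\in P_{\rm rev}(R,t)$:
> 5. &emsp;&emsp; **if** $R'\notin{\downarrow}P$ **then** $P:=\{Q\in P\mid Q\not\le R'\}\cup\{R'\}$
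> 6. **return** $P$

**Theorem 1 (Termination, soundness, completeness, optimality).** *Let $T$ be any finite set of transitions. Then* ACEDIA$(T)$ *terminates and returns the set of maximal elements of $A(T)$. This set is the unique optimal program for $T$ in the sense of Definition 5.*

*Proof sketch.* By Lemma 1, after the transitions of $T'\subseteq T$ have been read, $P$ is a finite antichain with ${\downarrow}P=A(T')$. Lemma 2 concludes. See Appendix B.1. □

Finiteness of $T$ is implicit in [11], since line 2 runs through all of $T$.

The implementation in [11] may confine each variable to an interval containing its observed values, and it discards rules with an empty body interval. Our proof covers this variant. Replace $\mathbb R$ by the domain of the relevant variable, and let "rule" mean a rule with nonempty body intervals. A discarded rule dominates no such rule, so Lemma 1 is unaffected. The rules constructed in Lemma 2 have nonempty body intervals.

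### 3.2 Evaluation of the Printed Statement

Call a program *literally suitable* or *literally optimal* if it satisfies Definition 5 with (S1°) and (S4°) in place of (S1) and (S4) throughout. Call $T$ *deterministic* if no state has two different successors in $T$. For such data, the second amendment changes nothing.

**Lemma 3.** *If $T$ is deterministic, then (S1), (S4°) and (S5) imply (S4). In particular, every literally suitable program satisfies (S4).*

*Proof sketch.* A rule that conflicts with $(s,s')$ would clash with a rule predicting exactly $s'(v)$ at $s$. See Appendix B.2. □

**Proposition 1 (Neither amendment suffices alone).** *Let $n=1$.*

1. *For $T=\{(0,0),(1,1),(2,2)\}$, no program satisfies (S1°), (S4°) and (S5). So no suitable program exists if (S1°) is kept, whether (S4) or (S4°) is used.*
2. *For $T=\{(0,0),(0,1)\}$, the output of* ACEDIA *is not optimal if (S4°) is kept, whether (S1) or (S1°) is used.*

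*Proof sketch.* In the first case, the heads $[0,1]$ and $[1,2]$ are forced to clash at the observed state $1$. In the second, a rule contradicting the data is allowed to compete for optimality. See Appendix B.2. □

The first case refutes Proposition 8 in the appendix of [11], whose proof asserts that nested nonempty heads remain nested under revision. After reading $(0,0)$ and $(1,1)$, the program contains $v^{\{1\}}\leftarrow v^{]0,\infty[}$ and $v^{[0,1]}\leftarrow v^{\mathbb R}$. Revising them by $(2,2)$ produces $v^{[1,2]}\leftarrow v^{]0,\infty[}$ and $v^{[0,1]}\leftarrow v^{]-\infty,2[}$, which clash.

**Theorem 2 (Printed definition).** *Let $T$ be finite and let $M=$* ACEDIA$(T)$.

1. *$M$ satisfies (S2), (S3), (S4°) and (S5). It satisfies (S1°) for every clashing pair with disjoint head intervals.*
2. *A literally optimal program equals $M$ if and only if none of its rules conflicts with a transition of $T$.*
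3. *If $T$ is deterministic and has a literally suitable program, then $M$ is its unique literally optimal program.*

*Proof sketch.* Point 1 is contained in Theorem 1. Points 2 and 3 use that an antichain is determined by the rules it dominates. See Appendix B.2. □

Point 2 gives the printed equation in every case where it can hold. Point 3 shows that, on deterministic data, the printed theorem fails only when the program it refers to does not exist.

## 4 Conclusions

On every finite input, ACEDIA computes the maximal rules that agree with the observations, regardless of the order in which they are read. This follows from one identity for the least revision and one loop invariant. The same description yields the amended specification, including existence and uniqueness of the optimal program. The printed specification cannot always be met, and the correction concerns two of its clauses only. The algorithm needs no change.

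## A Appendix: Proofs for Section 2

**Lemma 1.** ${\downarrow}P_{\rm rev}(P,t)={\downarrow}P\cap A(\{t\})$.

*Proof.* Both sides are unions over the rules of $P$, so we may take $P=\{R\}$. If $R$ agrees with $t$, both sides equal ${\downarrow}\{R\}$ by (2). Suppose that $R$ has head variable $v$ and conflicts with $t=(s,s')$.

Each rule of $P_{\rm rev}(R,t)$ is dominated by $R$ and satisfies (1). By transitivity and (2), the left side is contained in the right side.

Conversely, let $Q\le R$ satisfy (1).

- If $s'(v)\in H(Q)$, the interval $H(Q)$ contains both $H(R)$ and $s'(v)$. So the generalization of $R$ dominates $Q$.
- If $s(v_i)\notin I_i(Q)$ for some $i$, the interval $I_i(Q)\subseteq I_i(R)$ lies entirely on one side of $s(v_i)$. So the specialization of $R$ to that side dominates $Q$. □

**Lemma 2.** *$P$ is suitable for $T$ if and only if ${\downarrow}P=A(T)$.*

*Proof.* By (2), condition (S4) is equivalent to ${\downarrow}P\subseteq A(T)$. Condition (S5) is the reverse inclusion. It remains to derive (S1)–(S3) from these two.

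For each variable $v$, the rule $v^{\mathbb R}\leftarrow v_1^{\mathbb R}\wedge\dots\wedge v_n^{\mathbb R}$ belongs to $A(T)$, so some rule of $P$ dominates it. That rule matches every state, and by (S4) it realizes every transition of $T$. This gives (S2) and (S3).

Let $R,R'\in P$ clash, with head variable $v$. Form $Q$ by intersecting their corresponding intervals, in the head and in the body. If $(s,s')\in T$ and $Q$ matches $s$, then so do $R$ and $R'$, and (S4) gives $s'(v)\in H(R)\cap H(R')=H(Q)$. Hence $Q\in A(T)$. By (S5), some $R''\in P$ dominates $Q$, which is exactly (S1). □

## B Appendix: Proofs for Section 3

### B.1 The main theorem

**Theorem 1.** *For finite $T$,* ACEDIA$(T)$ *terminates and returns the set of maximal elements of $A(T)$, which is the unique optimal program.*

*Proof.* We show that, after the transitions of $T'\subseteq T$ have been read,
$$P\text{ is a finite antichain and }{\downarrow}P=A(T'). \tag{3}$$
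This holds for $T'=\emptyset$: the initial rules have distinct head variables, and together they dominate every rule.

Consider the pass for $t$, starting from a program $P_0$ that satisfies (3). Line 3 leaves the antichain $P_0\setminus C$. Each execution of line 5 keeps $P$ an antichain and replaces ${\downarrow}P$ by ${\downarrow}(P\cup\{R'\})$. Indeed, either $R'$ is already dominated, or it dominates the rules removed and is incomparable with those kept. Line 5 runs at most $(2n+1)|C|$ times. So the pass ends with a finite antichain $P$, and by Lemma 1,
$${\downarrow}P={\downarrow}P_{\rm rev}(P_0,t)=A(T')\cap A(\{t\})=A(T'\cup\{t\}).$$

The algorithm thus stops after $|T|$ passes, with an antichain $M$ such that ${\downarrow}M=A(T)$. Hence $M$ is the set of maximal elements of $A(T)$, and it is suitable by Lemma 2. It is optimal because every suitable program lies in $A(T)$.

Finally, any optimal program $P$ is an antichain, by comparison with itself, and ${\downarrow}P=A(T)$ by Lemma 2. So $P=M$. □

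### B.2 The printed statement

**Lemma 3.** *For deterministic $T$, conditions (S1), (S4°) and (S5) imply (S4).*

*Proof.* Suppose that $R\in P$, with head variable $v$, conflicts with $(s,s')\in T$. By (S4°), $H(R)\neq\emptyset$. By determinism, the rule
$$v^{\{s'(v)\}}\leftarrow v_1^{\{s(v_1)\}}\wedge\dots\wedge v_n^{\{s(v_n)\}}$$
belongs to $A(T)$, so some $R'\in P$ dominates it. Then $R'$ matches $s$, and (S4°) forces $H(R')=\{s'(v)\}$.

Now $R$ and $R'$ both match $s$ and have disjoint nonempty head intervals, so they clash. The rule given by (S1) has an empty head interval and matches $s$, contrary to (S4°).

Since (S1°) implies (S1), this applies to every literally suitable program. □

**Proposition 1.** *The theorem fails for $\{(0,0),(1,1),(2,2)\}$ if (S1°) is kept, and for $\{(0,0),(0,1)\}$ if (S4°) is kept.*

*Proof.* 1. Suppose that $P$ satisfies (S1°), (S4°) and (S5). By Lemma 3, it satisfies (S4). The rules $v^{[0,1]}\leftarrow v^{[0,1]}$ and $v^{[1,2]}\leftarrow v^{[1,2]}$ belong to $A(T)$, so they are dominated by rules $R,R'\in P$ respectively.

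The rule $R$ matches $0$ and $1$, so by (S4) its head interval contains $0$ and $1$. Since $H(R)\subseteq[0,1]$, we get $H(R)=[0,1]$. Likewise, $H(R')=[1,2]$. Both rules match $1$, so they clash. Then (S1°) gives a rule with empty head interval that matches $1$, contrary to (S4°).

2\. The output is
$$M=\{\,v^{[0,1]}\leftarrow v^{\mathbb R},\quad v^{\emptyset}\leftarrow v^{]-\infty,0[},\quad v^{\emptyset}\leftarrow v^{]0,\infty[}\,\}.$$
Add the rule $v^{\{0\}}\leftarrow v^{\mathbb R}$. The head intervals of the enlarged program are nested, so (S1) and (S1°) hold vacuously. Conditions (S2), (S3), (S4°) and (S5) are inherited from $M$. The added rule strictly dominates $v^{[0,1]}\leftarrow v^{\mathbb R}$, so $M$ is not optimal. □

**Theorem 2.** *For finite $T$, points 1–3 of Sect. 3.2 hold for $M=$* ACEDIA$(T)$.

*Proof.* 1. By Theorem 1, $M$ satisfies (S1)–(S5). Condition (S4) implies (S4°), and (S1) coincides with (S1°) on pairs with disjoint head intervals.

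2\. The condition is necessary because $M$ satisfies (S4). Conversely, let $P$ be literally optimal and satisfy (S4). By (2) and (S5), ${\downarrow}P=A(T)$. Comparing $P$ with itself shows that it is an antichain. So $P=M$.

3\. Let $P$ be literally suitable. By Lemma 3, $P\subseteq A(T)$. By (S5), each rule of $M$ is dominated by a rule of $P$, and by maximality it equals that rule. Hence $M\subseteq P$.

If two rules of $M$ clash, (S1°) for $P$ supplies a rule $R''\in P$ with empty head interval. Since $R''\in A(T)={\downarrow}M$, some rule of $M$ dominates it. That rule also has an empty head interval, and its body intervals contain those of $R''$. So $M$ satisfies (S1°), and by point 1 it is literally suitable.

By Lemma 3, every literally suitable program lies in $A(T)$. Therefore $M$ is literally optimal, and by point 2 it is the only such program. □
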